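# Rounding relaxations of the capacitated lot-sizing and scheduling problem with metric sequence-dependent setup times

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case strength of linear programming relaxations of capacitated lot-sizing and scheduling with backlogging, setup carryover and sequence-dependent setups. Setup times are assumed to be time-invariant and to satisfy the triangle inequality. Suppose that a solution of a compact relaxation spends at most $S$ on setups in each of $T$ periods, and that no single setup exceeds $S$. For every fixed $\varepsilon>0$, we round it in expected polynomial time to a production plan with three properties. Holding and backlogging costs grow by a factor of at most $1+\varepsilon$. The production time of each period grows by at most $\varepsilon$ times the peak production time. For symmetric setups, the setup time of each period is $O(\log\log T)\,S$. For asymmetric setups, the last factor is $O(\min\{\log T,\ \log\alpha+\log\log T\})$, where $\alpha$ measures the asymmetry. The order $\log\log T$ cannot be reduced, even by adding the convex hulls of all blocks of up to $T^{1/3}$ consecutive periods. Setup costs are controlled through a per-period budget only.

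*Keywords:* Production, Lot-sizing and scheduling problem, Sequence-dependent setup, LP rounding, Integrality gap

## 1. Introduction

### 1.1. Problem description

In the lot-sizing and scheduling problem with sequence-dependent setups (LSP-SQ), several items share one machine over $T$ periods. A plan specifies the quantities produced in each period and their order. A changeover takes an amount of time that depends on both items involved, and this time is lost to production.

Lee & Lee (2023) derived valid inequalities and time-flow formulations from the single-period substructure of LSP-SQ. They compared them experimentally with an *ideal* bound, in which the production patterns of every period are convexified. This raises the question of what such a bound says about plans that can actually be run. A fractional solution mixes sequences, so it may promise inventory levels that no real schedule reaches in the available time. We determine how much setup time it can hide in this way.

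The main contribution is a rounding theorem for time-invariant setup times that satisfy the triangle inequality and fit within the per-period setup budget (Theorem 2.1). It shows that a compact relaxation is almost exact about inventory cost and production time. The remaining error can be confined to the setup times. For symmetric setups this error is a factor of $O(\log\log T)$, in all periods simultaneously. Asymmetry enters only logarithmically.

A complementary construction shows that the order $\log\log T$ is sharp (Theorem 2.3). For symmetric setups, the compact relaxation is therefore as strong in the worst case, up to a constant factor, as one containing the single-period hull and long multi-period hulls.

### 1.2. Literature review

Polyhedral work on big bucket models proceeds through substructures. Krarup & Bilde (1977) introduced the facility location formulation for a single item. Miller et al. (2003) treated a single period with sequence-independent setups, and Lee & Lee (2023) treated sequence-dependent ones. Akartunalı et al. (2016) and Doostmohammadi & Akartunalı (2018) studied two-period substructures. Akartunalı & Miller (2012) and Guimarães et al. (2014) compared many formulations. These studies establish facets, dominance relations and computational performance. We are not aware of an earlier worst-case rounding guarantee for LSP-SQ.

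Constant-factor approximations are known for capacitated lot-sizing with a joint setup cost (Li, 2017), where no sequencing takes place. Frederickson & Wittman (2012) studied the speed needed to visit sites within time windows. Their ratio is logarithmic in the spread of the window lengths.

The closest work concerns inventory routing. Nagarajan & Shi (2016) reduced it to covering time windows, by filtering in the style of Lin & Vitter (1992). Bosman & Olver (2020) then obtained an $O(\log\log T)$-approximation. Their problem is symmetric and uncapacitated, and their guarantee concerns total cost.

We borrow three of their ideas: cutting windows at dyadic points, using different parts of a window for service and for connection, and attaching missed items to $O(\log\log T)$ sampled routes. The additional work here is to bound the setups of every period, to keep production within an $\varepsilon$ margin, and to allow asymmetry. For the latter we use a recent tour decomposition of Zhao & Xiao (2026).

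Our lower bound selects a scale at which routes are nearly straight. This is the idea of coarse differentiation (Eskin et al., 2012; Lee & Raghavendra, 2010).

### 1.3. Mathematical formulation

Let $\mathcal I$ be the set of items and $\{1,\dots,T\}$ the set of periods. A fictitious item $0$ closes the sequence of each period into a cycle. Quantities are measured in units of production time.

A *demand* $e$ has an item $i(e)$, a quantity $d_e$ and a due period. Producing one unit of it in period $t$ costs $c_{et}$, the sum of the nonnegative holding or backlogging costs between $t$ and the due period. The index $T+1$ stands for demand that remains unmet. Thus $c_{et}$ is nonincreasing in $t$ up to the due period and nondecreasing afterwards.

The variable $x_{et}$ is the fraction of $e$ produced in $t$. The variable $y_{it}$ indicates that $i$ is in the sequence of $t$, and $z_{ijt}$ that $j$ directly follows $i$. We write $\delta^-(N)$ for the arcs entering $N$.

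$$
\begin{aligned}
\min\quad &\sum_e\sum_{t=1}^{T+1} d_e c_{et}x_{et} &&&&\text{(1a)}\\
\text{s.t.}\quad &\sum_{t=1}^{T+1}x_{et}=1,\quad x_{e\cdot}\ge0 &&\forall e &&\text{(1b)}\\
&x_{et}\le y_{i(e)t} &&\forall e,\ t\le T &&\text{(1c)}\\
&\sum_e d_ex_{et}+\sum_{i,j\in\mathcal I}st_{ij}z_{ijt}\le K_t &&\forall t &&\text{(1d)}\\
&\sum_j z_{0jt}=1,\quad \sum_{j\ne i}z_{jit}=\sum_{j\ne i}z_{ijt}=y_{it} &&\forall i\in\mathcal I,\ t &&\text{(1e)}\\
&\sum_{(j,k)\in\delta^-(N)}z_{jkt}\ge y_{it} &&\forall i\in N\subseteq\mathcal I,\ t &&\text{(1f)}\\
&z_{i0t}=z_{0i,t+1} &&\forall i,\ t<T &&\text{(1g)}\\
&y,z\ \text{binary.} &&&&\text{(1h)}
\end{aligned}
$$

This is the big bucket model of Lee & Lee (2023) in facility location variables, with holding and backlogging costs as the objective. Constraints (1f) are the generalized subtour elimination constraints. They have a multi-commodity flow representation, so the relaxation of (1) is compact.

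We assume throughout that $st\ge0$, $st_{ii}=0$ and $st_{ik}\le st_{ij}+st_{jk}$. Logarithms have base two, and $T$ is replaced by $\max\{T,16\}$ inside them.

Section 2 states the results and basic properties. Section 3 gives the rounding algorithm, Section 4 proves its sharpness, and Section 5 concludes.

## 2. Strength of the Relaxations

A *plan* is a solution of all constraints of (1) except (1d). A *fractional plan* is defined in the same way, with (1h) relaxed to $[0,1]$. We track the two terms of (1d) separately:
$$P_t=\sum_e d_ex_{et},\qquad S_t=\sum_{i,j\in\mathcal I}st_{ij}z_{ijt}.$$

Given $S>0$, a number $\alpha\ge1$ is a *reversal factor* if every sequence with setup time at most $S$ takes at most $\alpha S$ when run backwards. For symmetric setups, $\alpha=1$. If setups between distinct items are positive and at most $S$, then both $\max st_{ij}/st_{ji}$ and $S/\min st_{ij}$ are reversal factors. The test instances of Lee & Lee (2023) admit $\alpha=2$.

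**Theorem 2.1.** *Fix $\varepsilon>0$. Suppose that we are given a fractional plan, a number $S>0$ that bounds every $S_t$ and every $st_{ij}$, and a reversal factor $\alpha$. Let $P=\max_tP_t$. A randomized algorithm with expected polynomial running time returns a plan such that*

1. *its cost (1a) is at most $1+\varepsilon$ times that of the fractional plan;*
2. *its production time in each period $t$ is at most $P_t+\varepsilon P$;*
3. *its setup time in each period is at most $\gamma S$, where*
$$\gamma=O\big(\min\{\log T,\ \log\alpha+\log\log T\}\big).$$

*The hidden constant depends only on $\varepsilon$.*

**Corollary 2.2.** *Let $K_t=K$ and $st_{ij}\le K$, and let $\alpha$ be a reversal factor for $S=K$. Raise the capacity to $(1+\varepsilon)K$, and divide the setup times by a suitable factor of the order of $\gamma$. Then one can compute a feasible solution of cost at most $1+\varepsilon$ times the LP bound of the original instance.*

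*Proof.* Apply Theorem 2.1 with $\varepsilon/2$ and $S=K$ to an optimal LP solution, and divide the setup times by $2\gamma/\varepsilon$. □

Setup costs can be included as a second budget. Suppose that the costs $sc_{ij}$ are nonnegative, time-invariant and satisfy the triangle inequality. Let $S'$ bound each of them, as well as the fractional setup cost of each period. Apply the theorem to $st/S+sc/S'$ with budget $2$ and a reversal factor for this sum. Every period then has setup time at most $2\gamma S$ and setup cost at most $2\gamma S'$.

For a block $B$ of consecutive periods, define its *block hull* as the convex hull of the points that satisfy (1b) and all those constraints among (1c)–(1h) that refer only to periods of $B$. Every inequality that is valid for the substructure on $B$ holds on this hull.

**Theorem 2.3.** *For arbitrarily large $T$ there is an instance with at most $T^2$ items, constant capacity $K$, and symmetric setup times $st_{ij}\le K$ satisfying the triangle inequality, such that*

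1. *some fractional plan of cost zero lies in the hull of every block of at most $T^{1/3}$ periods;*
2. *every plan of cost zero has average setup time $\Omega(\log\log T)\,K$ per period.*

Hence the order $\log\log T$ is needed even if production time is unlimited and the cost may grow by any finite factor.

Neither (1c) nor (1f) can be replaced by its weaker counterpart.

**Proposition 2.4.** *Already for $T=1$ and symmetric setups, Theorem 2.1 would need $\gamma=\Omega(|\mathcal I|)$ for each of the following relaxations: (a) the pattern-based relaxation of Lee & Lee (2023), which aggregates production by item; (b) the relaxation of (1) with (1f) replaced by their time-flow constraints.*

*Proof.* See Appendix A. □

### 2.1. Basic properties

Until the end of Section 3, fix a fractional plan as in Theorem 2.1. The case $P=0$ is trivial, so we measure production in units of $P$ and call it *load*. The *length* of the arc $(i,j)$ is $st_{ij}/S\le1$. Arcs into and out of $0$ have length $1$, which preserves the triangle inequality.

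A *trip* is a sequence of items of length at most $1$. Greedy cutting splits a sequence of length $\ell$ into at most $\ell+1$ trips.

We use two known results. In both, $z$ is a nonnegative circulation in a directed metric on $\mathcal I\cup\{0\}$, and the output is computable in polynomial time.

* **(F1)** (Zhao & Xiao, 2026, Lemma 9.) Let $z$ and every round trip $0,i,0$ have length at most $\ell$. Suppose that at most one unit enters each node, and that $z(\delta^-(N))\ge y_i$ for all $i\in N\subseteq\mathcal I$, where $0\le y_i\le1$. Then there is a list of closed walks through $0$, of average length $O(\ell)$, such that each $i$ lies on at least a fraction $\min\{1,2y_i\}$ of them.
* **(F2)** Suppose that $z(\delta^-(N))\ge1$ for every $N\subseteq\mathcal I$ that meets a given set of terminals. Then some closed walk through all terminals has length at most a constant times that of $z$. This follows by splitting off the other items (Jackson, 1988; Frank, 1989) and applying the constant-factor rounding for the asymmetric traveling salesman problem (Svensson et al., 2020).

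**Proposition 2.5.**

*(a) There is an absolute constant $\rho$ such that each period $t$ has a distribution on trips that visits each item $i$ with probability at least $y_{it}/\rho$.*

*(b) Let $U$ be a nonempty set of periods and $0<\beta\le1$. The items with $\sum_{t\in U}y_{it}\ge\beta$ lie on a sequence of length $O(|U|/\beta)$ whose reverse has length $O(\alpha|U|/\beta)$.*

*Both objects are computable in polynomial time.*

*Proof.* The circulation of each period has length at most $3$. For (a), apply (F1), delete node $0$, cut every walk into trips, and choose one of all these trips uniformly. There are $O(1)$ trips per walk on average.

For (b), apply (F2) to the sum of the circulations of $U$, divided by $\beta$. Cut the resulting sequence into $O(|U|/\beta)$ trips. Each reversed trip has length at most $\alpha$, and each reversed connecting arc has length at most $1$. □

## 3. Rounding Algorithm

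We take $1/\varepsilon$ to be an integer that is at least $20$, and put $\beta=\varepsilon^3$. Hidden constants depend only on $\varepsilon$.

The algorithm first replaces demands by jobs with time windows. Trips with a large load are scheduled directly, since few of them fit into a period. The other jobs are served by random sampling, and the few that are missed are repaired.

### 3.1. Jobs and windows

The *rank* of a period $t$ is the largest $k$ such that $2^k$ divides $t$. Every interval has a unique period of largest rank, called its *top*.

**Proposition 3.1.** *One can compute polynomially many jobs, each a part of one demand. Job $v$ has an item $i(v)$, a load $p_v$, an interval $W_v$ with end periods $a_v$ and $b_v$ (in either order), and a probability vector $\mu_v$ supported on $W_v$. These satisfy the following.*

1. *$\beta\mu_{vt}\le y_{i(v)t}$ for all $t$.*
2. *$\sum_vp_v\mu_{vt}\le P_t/(1-5\varepsilon)\le2$ for all $t$.*
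3. *$a_v$ is the top of $W_v$, and the sum of $y_{i(v)t}$ over $|t-b_v|<2^{\operatorname{rank}(b_v)}$ is at least $\beta$.*
4. *If every job is produced anywhere within its window $W_v$, and all other demand is left unmet, the cost is at most $1/(1-2\varepsilon)$ times the fractional cost.*

*Proof.* See Appendix A. □

### 3.2. Classes and heavy trips

A job has *scale* $h$ if $2^h\le|W_v|<2^{h+1}$. For each $h$, tile the integers by intervals of length $\lceil\varepsilon2^h\rceil$. The *core* of a job is the union of the tiles of its scale that lie inside its window. It omits fewer than $\varepsilon2^h$ periods at each end.

A *class* $C$ consists of the jobs with a given scale and core. Let $U_C$ be the union of their windows. This is an interval, and $2^h\le|U_C|\le3\cdot2^h$. We need three observations.

* **(C1)** If the core of $C$ lies in an interval $J$, then $2^h\le2|J|$. Hence $U_C$ extends at most $2\varepsilon|J|$ periods beyond each end of $J$.
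* **(C2)** A period lies in $U_C$ for $O(1)$ classes of each scale, because each end of the core has $O(1/\varepsilon)$ possible positions. The classes of one scale therefore split into $O(1)$ *families*, each with pairwise disjoint intervals $U_C$. Let $G=O(\log T)$ be the total number of families.
* **(C3)** By Propositions 3.1(1) and 2.5(b), the jobs of $C$ can be partitioned into $N_C=O(2^h)$ trips. We call them *base trips*.

Let $\theta\in(0,\varepsilon]$ be a threshold, to be fixed in Section 3.5. A base trip and its jobs are *heavy* if its load is at least $\theta$, and *light* otherwise. Let $H_t$ and $V_t$ be the sums of $p_v\mu_{vt}$ over the heavy and the light jobs, respectively.

We use Hall's theorem in the following form. Trips can be assigned to periods of their cores, with at most $m_t\in\mathbb Z_+$ trips in period $t$, provided that every interval $J$ contains the cores of at most $\sum_{t\in J}m_t$ trips.

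**Proposition 3.2.** *The heavy jobs can be produced within their windows so that period $t$ receives $O(1/\theta)$ trips and a load of at most $(1+\varepsilon)H_t+9\varepsilon$.*

*Proof.* Replace a heavy trip of load $p$ by $\lceil p/(\varepsilon\theta)\rceil\le(1+\varepsilon)p/(\varepsilon\theta)$ copies that share its load equally. Each copy has load at most $\varepsilon\theta$.

By (C1) and Proposition 3.1(2), the heavy jobs with core in $J$ have total load at most $\sum_{t\in J}H_t+8\varepsilon|J|$. Hall's condition thus holds with
$$m_t=\lceil(1+\varepsilon)(H_t+8\varepsilon)/(\varepsilon\theta)\rceil .$$
The load of period $t$ is at most $\varepsilon\theta m_t\le(1+\varepsilon)H_t+9\varepsilon$. □

### 3.3. Sampling the light jobs

A *sample* is a trip together with a nonnegative *share* $\xi_v$ for every light job whose item it visits. Other jobs have share zero.

**Proposition 3.3.** *Each period $t$ has a distribution on samples such that $\mathbb E\,\xi_v=\mu_{vt}/3$ for each light job $v$, and always $\xi_v\le\rho/\beta$ and $\sum_vp_v\xi_v\le1$.*

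*Proof.* Let $\pi$ be the distribution of Proposition 2.5(a), and let $\pi_i$ be its probability of visiting $i$. On a trip $Q$ that visits $i(v)$, put $\xi'_v(Q)=\mu_{vt}/\pi_{i(v)}\le\rho/\beta$. Define
$$k(Q)=1+\Big\lfloor\sum_vp_v\xi'_v(Q)\Big\rfloor .$$
Its mean is at most $1+V_t\le3$. Choose $Q$ with probability $\pi(Q)k(Q)/3$, with shares $\xi'_v(Q)/k(Q)$. With the remaining probability choose the empty trip. □

Draw $n\ge6/\varepsilon$ samples in each period, all independently. A period is *void* if the loads $\sum_vp_v\xi_v$ of its samples add up to more than $n(V_t+\varepsilon)/3$. A light job is *served* if its shares in non-void periods add up to at least $(1-2\varepsilon)n/3$. Otherwise it is *missed*.

Each served job is produced in the non-void periods, in proportion to its shares. The resulting load of period $t$ is at most
$$(V_t+\varepsilon)/(1-2\varepsilon).\tag{2}$$

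**Proposition 3.4.** *A light job $v$ is missed with probability at most*
$$\delta=e^{-\varepsilon^2\beta n/(6\rho)}+\varepsilon^{-1}e^{-\varepsilon^2n/18}.$$
*This event depends only on the samples of periods in $W_v$.*

*Proof.* The total share of $v$ has mean $n/3$. By Chernoff's bound, the first term bounds the probability that it falls below $(1-\varepsilon)n/3$.

Now condition on any one sample. Its period can be void only if the other $n-1$ loads exceed their total mean by $n\varepsilon/3-1\ge n\varepsilon/6$. By Hoeffding's bound, this has probability at most $e^{-\varepsilon^2n/18}$.

The expected share of $v$ in void periods is therefore at most $(n/3)e^{-\varepsilon^2n/18}$. By Markov's inequality, the second term bounds the probability that this share exceeds $\varepsilon n/3$. Finally, $v$ has no shares outside $W_v$. □

### 3.4. Repairing the missed jobs

A *group* consists of the light jobs with a given pair $(a_v,b_v)=(a,b)$. They have the same window, and so belong to one class, say of scale $h$.

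Order the jobs of a group along the sequence of Proposition 2.5(b). For $U$, take either the window or the periods around $b$ in Proposition 3.1(3), whichever set is smaller. Let $\omega_v$ be the length of the round trip between $v$ and its predecessor in this order, and put $\omega_v=2$ for the first job. The sum of $\omega_v$ over the group is
$$O\big(\alpha\min\{2^{\operatorname{rank}(b)},2^h\}\big).$$

The period $a$ is the only multiple of $2^{\operatorname{rank}(a)}$ in the window. It is thus determined by $b$, its own rank, and the side of $b$ on which it lies. Each $b$ therefore occurs in $O(\log T)$ groups. Moreover,
$$\sum_{b\in U_C}\min\{2^{\operatorname{rank}(b)},2^h\}\le\sum_{k=0}^h2^k\big(|U_C|2^{-k}+1\big)=O(2^h\log T).$$

Give job $v$ the *weight* $\omega_v+p_v/\theta$. The light load of $C$ is at most $\theta N_C$, so the light jobs of $C$ have total weight $O(\alpha2^h\log^2T)$. If $A_C$ is the total weight of the missed jobs of $C$, then
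$$\mathbb E A_C=O(\delta\alpha2^h\log^2T).\tag{3}$$

**Proposition 3.5.** *The missed jobs can be covered by*

* *detours from sampled trips within their windows, with total length at most $1$ and total load at most $\theta$ in each period; and*
* *for each class $C$, at most $Y_C=\min\{N_C,\,6nGA_C\}$ repair trips. These carry only jobs of $C$ and have load at most $\theta$ each.*

*Proof.* If $Y_C=N_C$, use the light base trips of $C$, restricted to the missed jobs.

Otherwise, consider the maximal runs of consecutive missed jobs in the groups of $C$.

* If a run follows a served job $u$, assign it to a period in which a sample gives $u$ a positive share. This period lies in the common window. A closed detour from $i(u)$ covers the run, and its length is at most the sum of $\omega_v$ over the run.
* If a run starts its group, assign it to any period of the window.

Let $A_{Ct}$ be the weight that $C$ assigns to $t$. If $A_{Ct}\le1/G$, none of these runs starts a group, because such a run has weight at least $2$. We then execute the detours in $t$. At most $G$ classes use $t$, which gives the first pair of bounds.

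If $A_{Ct}>1/G$, concatenate copies of the $n$ sampled trips of $t$, insert the detours, and append the runs that start a group. Let this sequence carry only the missed jobs in question. Its length is at most $2n+A_{Ct}$, its load is at most $\theta A_{Ct}$, and each of its jobs has load below $\theta$. Greedy cutting yields at most
$$1+(2n+A_{Ct})+2A_{Ct}\le6nGA_{Ct}$$
trips of load at most $\theta$. Summing over $t$ completes the proof. □

By (3) and Proposition 3.4, we can choose $n=O(\log\alpha+\log\log T)$ so that
$$\mathbb E Y_C\le2^h/\log T\quad\text{for every class }C\text{ of scale }h.\tag{4}$$

A union bound over individual periods would require $n$ of order $\log T$. The next proposition avoids this. Large classes are few enough to be bounded deterministically, and small classes are numerous enough to concentrate.

**Proposition 3.6.** *There is an integer $\Gamma=O(\log\log T)$, independent of $\theta$, with the following property. With probability at least $1/2$, the repair trips can be assigned to periods of their cores with at most $\Gamma$ trips per period.*

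*Proof.* Fix an interval $J$ and a family of scale $h$, and consider its classes with core in $J$. By (C1) and (C2), there are at most $2|J|/2^h$ of them.

Suppose first that $2^h>|J|/\log^2T$. These classes contribute at most $\sum N_C=O(|J|)$ trips. Since $2^h\le2|J|$, only $O(\log\log T)$ families are of this kind.

Now suppose that $2^h\le|J|/\log^2T$. The variables $Y_C$ are independent, since they depend on samples in disjoint intervals $U_C$. Each is at most $\kappa|J|/\log^2T$ for a constant $\kappa\ge1$. By (4), their sum has mean at most $2|J|/\log T$.

A sum of independent variables in $[0,u]$ exceeds $\Delta$ with probability at most $2^{-\Delta/u}$ whenever $\Delta$ is at least six times its mean. For $\kappa'\ge12$ we obtain
$$\Pr\Big[\sum Y_C>\kappa'\kappa|J|/\log T\Big]\le2^{-\kappa'\log T}.$$

There are at most $T^2G$ pairs of an interval and a family. For a large enough constant $\kappa'$, none of these events occurs with probability at least $1/2$. The $O(\log T)$ families of the second kind then contribute $O(|J|)$ trips together. Hall's condition follows. □

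### 3.5. Proof of Theorem 2.1

Put $\theta=\varepsilon/\Gamma$. Repeat the sampling until the assignment of Proposition 3.6 exists, which is tested by bipartite matching.

Build the sequences in chronological order. Each period starts with the last item of the preceding period, and period $1$ starts with any item. It then runs its heavy trips, its sampled trips with their detours, and its repair trips. Delete repeated occurrences of an item, keeping the first. By the triangle inequality this adds no length, and the result is a plan.

Every job is produced within its window, so Proposition 3.1(4) bounds the cost. A trip together with the changeover into it has length at most $2$. The length of each period is therefore
$$O(1/\theta+n+\Gamma)=O(\log\alpha+\log\log T).$$
By Propositions 3.1(2), 3.2 and 3.5, and by (2), the load of period $t$ is at most
$$(1+\varepsilon)H_t+9\varepsilon+\frac{V_t+\varepsilon}{1-2\varepsilon}+\theta+\Gamma\theta\le\frac{P_t}{(1-2\varepsilon)(1-5\varepsilon)}+13\varepsilon\le P_t+24\varepsilon .$$

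If $\alpha>T$, omit the sampling and use all light base trips as repair trips. Each of the $G$ families contributes $O(|J|)$ trips to an interval $J$, so the same argument applies with $\Gamma=O(\log T)$. Rescaling $\varepsilon$ completes the proof. □

## 4. Limits of Multi-period Substructures

We now prove Theorem 2.3. Each period is associated with a straight line in a grid. Items are placed at many geometric scales, and finer scales have longer windows. A plan with little setup time must be nearly straight at some scale. At that scale, a random pattern prevents it from reaching all items.

### 4.1. A pattern that straight segments cannot cover

Let $M$ be a sufficiently large multiple of $4$. Put
$$r=20^M,\qquad L=r^7,\qquad s_j=r^{L-j},\qquad R=s_0,\qquad Q=\{0,\dots,r-1\}^M .$$

A digit is *central* if it lies in $[0.45r,0.55r)$. A vector of $Q$ is central if all its digits are. Partition $Q$ by coordinate sum modulo $r$, and let $D$ be a part with the most central vectors. Then $|D|=r^{M-1}$, and a fraction $\varphi\ge10^{-M}$ of $D$ is central.

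A *segment* is the set of points of $Q$ on the line segment between two points of $Q$. If these two points differ, the *axis* of the segment is the first coordinate in which their absolute difference is largest.

A *pattern* assigns to each $q\in Q$ a set $\Theta(q)\subseteq\{1,\dots,M\}$ that is either empty or of size at least $M/2$, and is empty for $q\in D$. The point $q$ is *marked* if $\Theta(q)\neq\emptyset$. A segment *reaches* $q$ if it contains $q$ and either is a single point or has its axis in $\Theta(q)$.

**Proposition 4.1.** *There is a pattern with the following property. Any collection of at most $r^{M-1/2}$ segments, whose sizes sum to at most $Mr^M/4$, fails to reach at least $2^{-M}r^M/8$ marked points.*

*Proof.* See Appendix A. □

Fix such a pattern. Also choose vectors $g(q)$, $q\in Q$, in a binary vector space $\Lambda$, such that any $10r$ of them are linearly independent. A greedy choice achieves this with $\log|\Lambda|=O(rM\log r)$.

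### 4.2. The instance

**The graph.** Write $p\in\mathbb Z_R^M$ as $\sum_{j=1}^Lp^{(j)}s_j$ with $p^{(j)}\in Q$. Fixing the first $j$ digit vectors defines a cube of side $s_j$, called a *$j$-cell*.

For each direction $k$, define $\psi_k(p)\in\Lambda^L$ as follows. Its $j$th entry is $g(p^{(j)})$ if $j<L$, $k\in\Theta(p^{(j)})$, and the digits $p^{(j+1)}_l$ are central for all $l\ne k$. Otherwise the entry is zero.

The graph has vertex set $\mathbb Z_R^M\times\Lambda^L$. For all $p$, $k$ and $a\in\Lambda^L$, it has an edge between
$$(p,\ a+\psi_k(p))\quad\text{and}\quad(p+\mathbf e_k,\ a+\psi_k(p+\mathbf e_k)).$$
We call $p$ the *position* and $f$ the *label* of a vertex $(p,f)$.

The entry $f_j$ changes only on a *$j$-door*. This is an edge in some direction $k$ that joins two different $j$-cells and has $p_l^{(j+1)}$ central for all $l\ne k$. The change is the sum of $g(p^{(j)})$ over those of the two cells that have $k\in\Theta(p^{(j)})$.

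**The periods.** There is one period for each tuple $(k;q_1,\dots,q_L;a)$ with $k\in\{1,\dots,M\}$, $q_h\in D$ and $a\in\Lambda^L$. Its *track* is the cycle of the $R$ vertices $(p,a+\psi_k(p))$ with $p\in\sum_hq_hs_h+\mathbb Z\mathbf e_k$. Every line in direction $k$ contains exactly one point whose digit vectors all lie in $D$. We have
$$T=M|D|^L|\Lambda|^L,\qquad \log\log T=O(M).$$

A *level-$j$ window* consists of the periods with given $q_{j+1},\dots,q_L$ and $a_j,\dots,a_L$. It has $n_j=M|D|^j|\Lambda|^{j-1}$ periods. Any two windows are disjoint or nested, so we can order the periods to make all of them intervals. A level-$j$ window is *active* if $L/2<j\le L-4$ and $q_{j+1}$ is central.

**The items.** The items of an active level-$j$ window are the vertices $(p,f)$ with
$$p^{(j)}\text{ marked},\qquad f_j=a_j+g(p^{(j)}),\qquad p^{(h)}=q_h\ \text{ and }\ f_h=a_h\quad(h>j).$$
An item determines its window, since $j$ is the last index with $p^{(j)}\notin D$.

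Take $m=M/4$ disjoint copies of the graph with its items, and add two isolated *hub* items without demand. There are at most $T^2$ items in all. Setup times are graph distances truncated at $R$, and $K=4R$.

Every other item has one unit of demand, due at the end of its window. Its holding cost is $1$ before the window and $0$ afterwards, and its backlogging cost is $1$. A plan thus has cost zero exactly when it produces every demand within its window.

### 4.3. The fractional plan

Let $(p,f)$ be an item of level $j$, and let $k\in\Theta(p^{(j)})$. The track through it in direction $k$ has $a=f+\psi_k(p)$. Entry $j$ of $\psi_k(p)$ is $g(p^{(j)})$, and the later entries vanish because $\Theta$ is empty on $D$. The period of this track therefore lies in the item's window. We call it a *supplier* of the item.

The item has $\nu=|\Theta(p^{(j)})|\ge2m$ suppliers. The digit vector $q_j$ of the supplier in direction $k$ differs from $p^{(j)}$ exactly in coordinate $k$. Hence the suppliers lie in distinct windows of level $j-1$. Since $n_{j-1}\ge T^{1/3}$, a block $B$ of at most $T^{1/3}$ periods contains at most two of them.

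Let each period choose one of the $m$ copies uniformly at random. It starts at a hub, visits in track order the items it supplies in that copy, and ends at the other hub. The hubs alternate, so (1g) holds. The setup time is at most $3R$.

In a period of $B$, produce the fraction $m/\nu\le1/2$ of each visited item. This respects the capacity. Divide the rest of each demand equally among its suppliers outside $B$. Every outcome lies in the hull of $B$.

The mean outcome has $x_{et}=1/\nu\le1/m=y_{i(e)t}$ at each supplier. It is a fractional plan of cost zero, and it does not depend on $B$. This proves part 1 of Theorem 2.3.

### 4.4. Integer plans

Consider a plan of cost zero with total setup time $Z$. Cut its sequences at all setups of time $R$. This gives at most $T+Z/R$ fragments, and each fragment other than a hub defines a walk in one copy. Pad each walk with idle steps, so that its number of steps is a positive multiple of $R$. The total number of steps is at most $2Z+RT$.

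**Proposition 4.2.** *The walks in each copy have more than $RT/256$ steps.*

It follows that $2Z+RT>mRT/256$, which proves part 2 of Theorem 2.3.

*Proof.* Suppose that the walks in some copy have at most $RT/256$ steps.

*Step 1: choosing a window.* Call a level-$j$ window *short* if the walks of its periods have at most $n_jR/32$ steps. The maximal windows that are not short are disjoint, so they contain at most $T/8$ periods.

For a uniformly random period, its windows at the $L'=L/2-4$ eligible levels are active independently, each with probability $\varphi$. By Chebyshev's inequality, at least $\varphi L'/2$ of them are active with probability at least $7/8$. The sizes of the short active windows therefore sum to at least $\frac34T\cdot\varphi L'/2\ge T\varphi L/8$.

Unroll the positions of each walk to $\mathbb Z^M$. Let $X_h$ be the Euclidean length of the polygon through every $s_h$th position. It is nondecreasing in $h$ and at most the number of steps.

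The *excess* of a level-$j$ window is the sum of $X_{j+4}-X_{j-1}$ over its walks. By telescoping, the excesses of all active windows sum to at most $5RT/256$. Hence some short active window, of level $j$, has excess at most
$$n_jR/(\varphi L)\le n_jR/r^6 .$$

Fix this window, and consider only its walks and items. Put $s=s_j$. A *box* is a $(j-1)$-cell together with values of $f_1,\dots,f_{j-1}$. The items of a box correspond to the marked points of $Q$. The number of boxes is $b=r^{M(j-1)}|\Lambda|^{j-1}$, and
$$n_jR=Mr^Mbs .$$

Cut the walks into *pieces* of $rs$ steps. There are at most $Mr^{M-1}b/32$ pieces. A piece is *straight* if it contributes at most $s/r^4$ to the excess.

*Step 2: pieces that are not straight.* There are at most $Mr^{M-2}b$ such pieces.

Distinct items are at least $s/2$ steps apart. Indeed, either their positions differ by at least $s$, or a walk between them must leave their $j$-cell to change an entry $f_h$ with $h<j$. Each piece thus visits at most $3r$ items, and these pieces together visit at most
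$$3Mr^{M-1}b\ \text{ items.}\tag{5}$$

*Step 3: a straight piece follows a segment.* Let $p,p',p''$ be positions in this order on a straight piece. Moving each to the preceding vertex of the finer polygon gives
$$|p-p'|+|p'-p''|-|p-p''|\le7s/r^4.\tag{6}$$
So $p'$ lies in an ellipsoid with foci $p$ and $p''$ whose minor semi-axis is below $s/100$. In particular, it is within $s/100$ of the line segment $pp''$.

If all three are positions of items, then $p'$ lies exactly on this line segment. To see this, note that their differences lie in $s\mathbb Z^M$. A nondegenerate lattice triangle has area at least $1/2$. If its sides are at most $r$, Heron's formula shows that any two of them exceed the third by at least $1/(3r^3)$, which contradicts (6). A collinear point outside the line segment also contradicts (6).

A piece meets at most $2^M$ unrolled $(j-1)$-cells. In each of them, consider the subwalk from the first visit to an item to the last. Items are central in their $j$-cells, so by (6) this subwalk stays inside the $(j-1)$-cell. Its entries $f_1,\dots,f_{j-1}$ are therefore constant. Its items lie in one box, on the segment between the first and the last of them.

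Subwalks in different cells are disjoint. Hence the segments of one piece have at most $r+2^M\le2r$ points in total.

*Step 4: the segment reaches these items.* This is immediate if the segment is a single point. Otherwise, let $q\ne q'$ be two visited points of the box. Between the two visits, $f_j$ changes by $g(q)+g(q')$.

Doors on different faces of $j$-cells are at least $s/3$ apart. The subwalk therefore uses doors on at most $3r+1$ faces. The change of $f_j$ is thus a sum involving at most $6r+2$ distinct vectors $g(\cdot)$. By linear independence, $g(q)$ occurs among them. So the subwalk uses a door of the cell of $q$, in some direction $k\in\Theta(q)$.

The endpoint of this door in that cell differs from the item's position by at least $0.4s$ in coordinate $k$, and by at most $0.1s$ in every other coordinate. It lies within $s/100$ of the line of the segment. Hence $k$ is the axis of the segment, and the segment reaches $q$.

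*Step 5: counting.* The straight pieces give at most $2^MMr^{M-1}b/32$ segments, with at most $Mr^Mb/16$ points in total. At most $b/4$ boxes receive more than $r^{M-1/2}$ segments, and at most $b/4$ receive more than $Mr^M/4$ points.

By Proposition 4.1, the straight pieces miss at least $2^{-M}r^Mb/16$ items. Since $r>48M2^M$, this exceeds (5). Some item is therefore not visited within its window, a contradiction. □

## 5. Conclusion

For symmetric setup times that satisfy the triangle inequality and fit within a period, the worst-case factor by which the relaxation of (1) underestimates the setup budget is $\Theta(\log\log T)$. This is measured with fixed $\varepsilon$ tolerances on inventory cost and production time. Facility location variables and subtour elimination constraints together attain this order. Single-period hulls, and hulls of up to $T^{1/3}$ periods, do not improve it, although they may be very useful on particular instances.

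The results have three limitations. We do not know whether the term $\log\alpha$ is necessary. Setup costs are bounded against a per-period budget, and not against their total in the relaxation. Finally, the constants are large, and we have not tested the algorithm computationally.

## References

Akartunalı, K., Fragkos, I., Miller, A. J., & Wu, T. (2016). Local cuts and two-period convex hull closures for big-bucket lot-sizing problems. *INFORMS Journal on Computing*, 28, 766–780.

Akartunalı, K., & Miller, A. J. (2012). A computational analysis of lower bounds for big bucket production planning problems. *Computational Optimization and Applications*, 53, 729–753.

Bosman, T., & Olver, N. (2020). Improved approximation algorithms for inventory problems. In *Proceedings of IPCO*. arXiv:1912.00101.

Doostmohammadi, M., & Akartunalı, K. (2018). Valid inequalities for two-period relaxations of big-bucket lot-sizing problems: Zero setup case. *European Journal of Operational Research*, 267, 86–95.

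Eskin, A., Fisher, D., & Whyte, K. (2012). Coarse differentiation of quasi-isometries I. *Annals of Mathematics*, 176, 221–260.

Frank, A. (1989). On connectivity properties of Eulerian digraphs. *Annals of Discrete Mathematics*, 41, 179–194.

Frederickson, G. N., & Wittman, B. (2012). Approximation algorithms for the traveling repairman and speeding deliveryman problems. *Algorithmica*, 62, 1198–1221.

Guimarães, L., Klabjan, D., & Almada-Lobo, B. (2014). Modeling lotsizing and scheduling problems with sequence dependent setups. *European Journal of Operational Research*, 239, 644–662.

Jackson, B. (1988). Some remarks on arc-connectivity, vertex splitting, and orientation in graphs and digraphs. *Journal of Graph Theory*, 12, 429–436.

Krarup, J., & Bilde, O. (1977). Plant location, set covering and economic lot size: An $O(mn)$-algorithm for structured problems. In *Numerische Methoden bei Optimierungsaufgaben Band 3*.

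Lee, J. R., & Raghavendra, P. (2010). Coarse differentiation and multi-flows in planar graphs. *Discrete & Computational Geometry*, 43, 346–362.

Lee, Y., & Lee, K. (2023). Valid inequalities and extended formulations for lot-sizing and scheduling problem with sequence-dependent setups. *European Journal of Operational Research*. doi:10.1016/j.ejor.2023.03.003.

Li, S. (2017). Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities. In *Proceedings of SODA*. arXiv:1610.02056.

Lin, J.-H., & Vitter, J. S. (1992). ε-approximations with minimum packing constraint violation. In *Proceedings of STOC*.

Miller, A. J., Nemhauser, G. L., & Savelsbergh, M. W. (2003). On the polyhedral structure of a multi-item production planning model with setup times. *Mathematical Programming*, 94, 375–405.

Nagarajan, V., & Shi, C. (2016). Approximation algorithms for inventory problems with submodular or routing costs. *Mathematical Programming*, 160, 225–244.

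Svensson, O., Tarnawski, J., & Végh, L. A. (2020). A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *Journal of the ACM*, 67(6).

Zhao, J., & Xiao, M. (2026). Directed $k$-tour, $k$-stroll, and orienteering: Constant-factor approximations and the effect of time windows. arXiv:2612.20885.

## Appendix A. Proof of Propositions

*Proof of Proposition 2.4.* Take an even number $I$ of items, each with unit demand and unit backlogging cost.

(a) Let all setups take time $1$, and let $K=I$. Average the $I$ patterns that each produce $I$ units of a single item. This meets all demand without any setup, so we may take $S=1$. A plan of cost zero needs setup time $I-1$.

(b) Pair the items. Let setups take time $1$ within a pair and time $I$ between pairs, and let $K=I^2$. For each item $i$ with partner $i'$, put $y_i=1$, $z_{0i}=z_{i0}=1/I$ and $z_{ii'}=1-1/I$, and produce all demand.

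The time flows $w_{0i}=I$, $w_{ii'}=z_{ii'}$ and $w_{i0}=I-1-z_{ii'}$ satisfy the formulation (TF2) of Lee & Lee (2023). The fractional setup time is $I-1$, so we may take $S=I$. A plan of cost zero needs setup time at least $(I/2-1)S$. □

*Proof of Proposition 3.1.* Consider a demand $e$, and let $X=\sum_{t\le T}x_{et}$. If $X<\varepsilon$, leave it entirely unmet. This multiplies its cost by at most $1/(1-\varepsilon)$.

Otherwise, leave the fraction $1-X$ unmet and order the rest by production period. Cut it into $k=1/\varepsilon$ equal consecutive *bands*, and cut each band into $k$ equal consecutive *slices*. The amount of one period may be divided in doing so. The *span* of a band or slice is the smallest interval containing its periods. Each slice is a fraction $X\varepsilon^2\ge\beta$ of the demand.

Discard the first and the last band. In each other band, let $a$ be the top of its span. Let $b^-$ and $b^+$ be the tops of the spans of its first and last slice. Discard these two slices, and also the slice, if any, that has periods strictly on both sides of $a$.

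Each remaining slice becomes a job. Its window is $[b^-,a]$ if none of its periods exceeds $a$, and $[a,b^+]$ otherwise. Let $a_v=a$, let $b_v$ be the other end, and let $\mu_v$ be the normalized distribution of the slice. Each retained band divides the load $d_eX/(k-2)$ equally among its jobs, of which there are at least $k-3$.

Property 1 follows from (1c). Property 2 holds because the load of a slice grows by a factor of at most $k^2/((k-2)(k-3))\le1/(1-5\varepsilon)$.

For property 3, the window lies in the span of the band, so $a$ is its top. An interval with top $b$ contains neither of $b\pm2^{\operatorname{rank}(b)}$, since both are divisible by a higher power of two. By (1c), the discarded end slice therefore provides the required sum.

For property 4, let $k^*$ be the first band whose span extends to the due period or beyond, or the last band if there is none. Consider the largest unit cost on the span of a retained band.

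* For a band before $k^*$, it is at most the average unit cost of the preceding band.
* For a band after $k^*$, it is at most the average unit cost of the following band.
* For $k^*$ itself, one of these two bounds holds.

No band is charged twice. The cost of the jobs is hence at most $k/(k-2)=1/(1-2\varepsilon)$ times the fractional cost of the produced part. □

*Proof of Proposition 4.1.* For each $q\notin D$, choose a uniformly random subset of $\{1,\dots,M\}$, independently. Let $\Theta(q)$ be this subset if its size is at least $M/2$, and empty otherwise.

Fix a collection of segments as in the statement. At least half of the points of $Q$ lie on at most $M/2$ of its segments. After removing $D$ and the single-point segments, at least $r^M/4$ of these points remain.

For each remaining point, the random subset equals the complement of the set of axes of its segments with probability $2^{-M}$. In that case the point is marked and not reached. By Chernoff's bound, fewer than $2^{-M}r^M/8$ points do so with probability at most $\exp(-2^{-M}r^M/32)$.

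The number of collections is at most
$$(r^{2M}+1)^{r^{M-1/2}}\le\exp\big(3Mr^{M-1/2}\ln r\big).$$
Since $\sqrt r=20^{M/2}>96M2^M\ln r$ for large $M$, a union bound completes the proof. □
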